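# On the best-case efficiency of proportional volume sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional volume sampling (PVS) turns a reference measure on a design space into a random design of $k$ points, for a linear model with $p$ parameters. Its known guarantees say how bad this design can be. We ask how good it can be, when the design space, the regression functions and the reference measure are all chosen in its favor. Without a prior, we prove that the expected log D-efficiency of PVS, relative to the approximate optimal design, is at most $\mathbb E\log\big(\tfrac pk(1+B)\big)$, where $B$ is binomial with parameters $k-p$ and $1/p$. This ceiling is attained for all $k\ge p$. It shows that the known worst-case loss of PVS is, to first order in $p/k$, incurred on every problem and for every reference measure. We also prove that substantially better draws have exponentially small probability, and we give Bayesian counterparts. We then apply these results to the DOGS search heuristic of Poinas and Bardenet. As soon as $k/p$ is bounded away from $1$, DOGS needs a number of iterations exponential in $p$ to remove any fixed fraction of this loss, on every design problem.

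*Keywords:* D-optimal design; volume sampling; determinantal point processes; trace inequalities.

## 1 Introduction

A D-optimal design is a choice of $k$ experiments that maximizes the determinant of the information matrix of a linear model. The usual way to approach one is to solve a convex relaxation, in which the design is replaced by a measure, and then to round that measure to $k$ points. Proportional volume sampling (PVS) is a randomized rounding method, which reweights independent draws from a reference measure by the determinant of their information matrix (Nikolov et al., 2019; Dereziński et al., 2022). Building on the finite Bayesian construction of Dereziński et al. (2020), Poinas and Bardenet (2020) defined it for a general design space and a general prior.

Poinas and Bardenet also made two empirical observations that the guarantees for PVS do not explain. First, the best of thousands of draws stays visibly short of optimality, even with a tuned reference measure. Second, their heuristic DOGS, which updates the reference measure before each draw, improves quickly and then stalls. One could blame the examples, or the tuning. This raises a question that, to our knowledge, has not been considered: *how efficient can PVS be on the most favorable problem, with the most favorable reference measure?*

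In this paper, we answer this question exactly in the absence of a prior. After reviewing known guarantees in Section 2, we show in Section 3 that the best case is the one-way layout with equal weights. There, PVS makes one observation in each of the $p$ cells and scatters the other $k-p$ uniformly. For $k=3p$ and $p$ large, for instance, the known guarantee is an efficiency of $82.8\%$, and no problem or reference measure allows more than $88.7\%$. We complement this with a tail bound that is uniform over reference measures, and with bounds for the Bayesian case. In Section 4, we deduce a lower bound on the running time of DOGS and of any other search that keeps the best of many PVS draws. The longer proofs are in the appendices.

## 2 Background and related work

We first fix the notation, and then recall what is known about the efficiency of PVS.

### 2.1 D-optimal designs

Let $\Omega$ be a Polish space and $k\ge p\ge2$. The regression functions form a bounded measurable map $\phi:\Omega\to\mathbb R^p$ whose values, seen as column vectors, span $\mathbb R^p$. For a finite multiset $X$ of points and a finite measure $\nu$, let

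$$M(X)=\sum_{x\in X}\phi(x)\phi(x)^T,\qquad G_\nu=\int\phi\phi^T\,d\nu .$$

The prior is a positive semidefinite matrix $\Lambda$. The value of the relaxed problem is

$$\Delta=\sup\{\det(G_\nu+\Lambda):\nu(\Omega)=k\},$$

and a maximizer $\nu_\star$ is an *approximate optimal design*. We define the *loss* of a design of size $k$ as

$$L(X)=\frac1p\log\frac{\Delta}{\det(M(X)+\Lambda)}\ \ge0 .$$

Thus $e^{-L(X)}$ is the D-efficiency of $X$ relative to the relaxation. Efficiency relative to the best design of size $k$ is discussed in Section 4.2.

The *effective dimension* is $d=\operatorname{Tr}\big(G_{\nu_\star}(G_{\nu_\star}+\Lambda)^{-1}\big)$, which equals $p$ when $\Lambda=0$. Differentiating the criterion toward $k\delta_x$ gives the condition of Kiefer and Wolfowitz (1960),

$$\phi(x)^T(G_{\nu_\star}+\Lambda)^{-1}\phi(x)\le d/k,\qquad x\in\Omega, \tag{2.1}$$

with equality $\nu_\star$-almost everywhere.

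### 2.2 Proportional volume sampling

A *reference measure* is a finite nonzero measure $\nu$ such that $G_\nu+\Lambda$ is invertible. We always write $\mu=\nu/\nu(\Omega)$. If $Y$ is a Poisson process with intensity $\nu$, then

$$\mathbb E\det(M(Y)+A)=\det(G_\nu+A)\qquad\text{for all }A\succeq0; \tag{2.2}$$

see Poinas and Bardenet (2020, Appendix A). Their PVS distribution $\mathbb P^\nu$ has density $\det(M(\cdot)+\Lambda)/\det(G_\nu+\Lambda)$ with respect to the law of $Y$. We write $\mathbb P_k^\nu$ for $\mathbb P^\nu$ conditioned on having $k$ points. Its density with respect to $\mu^{\otimes k}$ is proportional to $\det(M(\cdot)+\Lambda)$.

When $\Lambda=0$, we use the normalized features $u=G_\mu^{-1/2}\phi$ and the *leverage* $\ell=|u|^2$, so that $\int uu^Td\mu=I$ and $\int\ell\,d\mu=p$. A draw from $\mathbb P_k^\nu$ is then distributed as $S\cup Y$, where $S\sim\mathbb P_p^\nu$ and $Y$ consists of $k-p$ independent draws from $\mu$, independent of $S$ (Dereziński et al., 2022, Theorem 2.4). The set $S$ is a projection determinantal point process (DPP). By the Cauchy–Binet formula,

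$$\mathbb E\prod_{x\in S}g(x)=\det\int g\,uu^Td\mu,\qquad \mathbb E\sum_{x\in S}g(x)=\int g\ell\,d\mu . \tag{2.3}$$

### 2.3 Known guarantees

For $\Lambda=0$ and $X\sim\mathbb P_k^{\nu_\star}$, Proposition 3.3 of Poinas and Bardenet (2020) and Jensen's inequality give

$$\mathbb E L(X)\le \overline L_{k,p}:=\frac1p\log\frac{k^p(k-p)!}{k!}. \tag{2.4}$$

On finite spaces, the same constant is obtained by Nikolov (2015) for $k=p$, and by Singh and Xie (2020) and Lau et al. (2024) in general. Nikolov et al. (2019) prove a guarantee for A-optimality, together with a matching integrality gap. Dereziński et al. (2020) and Tantipongpipat (2020) treat regularized criteria.

These results either bound the loss from above, or exhibit particular problems on which no rounding method does well. They leave open that PVS is much better on ordinary problems, or with another reference measure. The closest result in spirit that we know is that of Mourtada (2022), who proves $\mathbb E\operatorname{Tr}(G_\mu M(X)^{-1})\ge p/(k-p+1)$ for i.i.d. designs from any distribution $\mu$. Bounds for i.i.d. designs do not carry over to PVS, which is tilted toward good designs.

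## 3 The best case for proportional volume sampling

We assume $\Lambda=0$ in this section, except in Section 3.3.

### 3.1 Definition of the ceiling

**Definition 3.1.** A measure $\nu$ is *minimally supported* if there is a basis $b_1,\dots,b_p$ of $\mathbb R^p$ such that $\phi\in\{\pm b_1,\dots,\pm b_p\}$ holds $\nu$-almost everywhere. We also define

$$L_{k,p}=-\mathbb E\log\Big(\frac pk(1+B)\Big),\qquad B\sim\mathrm{Bin}(k-p,1/p).$$

The two notions are related. Suppose that $\nu_\star$ is minimally supported, as in a one-way layout or in polynomial regression on an interval (Pukelsheim, 2006, Chapter 9). By optimality, its $p$ cells have equal mass. The DPP puts one point in each cell, and the remaining points have multinomial counts $B_1,\dots,B_p$. Hence

$$\frac{\det M(X)}{\Delta}=\prod_{j=1}^p\frac pk(1+B_j),\qquad\text{and}\qquad \mathbb EL(X)=L_{k,p}. \tag{3.1}$$

### 3.2 PVS and the ceiling

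Our main result is that this example cannot be beaten.

**Proposition 3.2.** *For every $\Omega$, $\phi$, $k\ge p$ and every reference measure $\nu$, a design $X\sim\mathbb P_k^\nu$ satisfies*

$$\mathbb EL(X)\ge L_{k,p}.$$

*When $k\ge p+2$, equality holds if and only if $k\mu$ is a minimally supported approximate optimal design.*

*Proof.* See Appendix A. The main step compares PVS with a smaller i.i.d. sample. If $V$ is the sum of $n=k-p+1$ independent copies of $uu^T$ under $\mu$, we show that

$$\mathbb E\log\frac{\det M(X)}{\det G_\mu}\le\frac1n\,\mathbb E\operatorname{Tr}(V\log V).$$

A matrix Laplace transform bound then reduces the right-hand side to a scalar function of the leverage. ∎

The equality case gives a rule for choosing among several solutions of the relaxation. In trigonometric regression on the circle, for example, both the uniform measure and $p$ equispaced atoms are optimal, and (2.4) does not distinguish them. For $k\ge p+2$, the atoms are strictly better.

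Combining Proposition 3.2 with (2.4) determines the loss of PVS to first order.

**Corollary 3.3.** *For all $k\ge p$,*

$$\frac{p-1}{2k}\Big(1-\frac pk\Big)^2\le L_{k,p}\le\overline L_{k,p}\le\frac{p-1}{2(k-p+1)}.$$

*Proof.* See Appendix B. ∎

For $k\ge 2p$, the expected loss of PVS with reference measure $\nu_\star$ is thus $\frac{p-1}{2k}(1+O(p/k))$ on every problem, with an absolute implied constant. Changing the reference measure can only improve the second-order term.

A bound on the mean leaves room for lucky draws. The next result shows that they are rare.

**Proposition 3.4.** *For every $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha$, with the following property. For every $\Omega$, $\phi$, $k\ge(1+\alpha)p$ and every reference measure $\nu$,*

$$\mathbb P_k^\nu\big(L(X)<(1-\alpha)L_{k,p}\big)\le Ce^{-cp}.$$

*Proof.* See Appendix C. The difficulty is that $L$ need not concentrate, since $\nu$ may charge points with very different leverages. We bound it below by quantities that do. ∎

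When $k/p$ is a fixed integer $t+1\ge2$, example (3.1) shows that both the threshold and the order of the exponent are optimal. Indeed, its loss concentrates around $L_{k,p}$ by the bounded differences inequality, and vanishes with probability at least $(t^te^{-t}/t!)^p$.

### 3.3 The case of a nonzero prior

For the unconditioned process, a one-way layout remains exactly extremal.

**Proposition 3.5.** *Let $\Lambda\succeq0$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $G_\nu(G_\nu+\Lambda)^{-1}$. Let $r>0$ be such that $\phi^T(G_\nu+\Lambda)^{-1}\phi\le r$ holds $\nu$-almost everywhere. Then $X\sim\mathbb P^\nu$ satisfies*

$$\mathbb E\log\frac{\det(M(X)+\Lambda)}{\det(G_\nu+\Lambda)}\le\sum_{j=1}^p\mathbb E[Z_j\log Z_j],$$

*where $Z_j=1-\lambda_j+rN_j$ and $N_j$ is Poisson with mean $\lambda_j/r$. Equality holds for $\Omega=\{1,\dots,p\}$, $\phi(j)=\sqrt r\,e_j$, $\nu(\{j\})=\lambda_j/r$ and $\Lambda=\operatorname{diag}(1-\lambda_j)$.*

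*Proof.* See Appendix D. ∎

By (2.1), one can take $r=d/k$ when $\nu=\nu_\star$. The left-hand side is also the relative entropy of PVS with respect to the Poisson process.

For designs of fixed size, we obtain the ceiling to first order. Let $\psi(t)=t-\log(1+t)$.

**Proposition 3.6.** *Let $\Lambda\succeq0$ and $k>p$, and assume that $\nu_\star$ exists. For every reference measure $\nu$, a design $X\sim\mathbb P_k^\nu$ satisfies*

$$\mathbb E\,e^{-pL(X)}\le e\sqrt k\;e^{-(k-p)\psi(d/k)}. \tag{3.2}$$

*When $\nu=\nu_\star$, we also have*

$$p\,\mathbb EL(X)\le\frac{d^2}{2(k-p+1)}. \tag{3.3}$$

*Proof.* See Appendix E. ∎

Hence $\inf_\nu\mathbb EL(X)\sim d^2/(2pk)$ whenever $p/k\to0$ and $d^2/(k\log k)\to\infty$. In this regime, the prior acts on the best achievable loss only through the effective dimension.

### 3.4 Numerical values of the ceiling

As $p\to\infty$ with $k/p\to\gamma$, the guarantee $e^{-\overline L_{k,p}}$ tends to $e^{-1}(1-1/\gamma)^{1-\gamma}$. The ceiling $e^{-L_{k,p}}$ tends to $\gamma^{-1}\exp\mathbb E\log(1+N)$, where $N$ is Poisson with mean $\gamma-1$.

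| $\gamma$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Guarantee, for $\nu=\nu_\star$ | 0.368 | 0.637 | 0.736 | 0.828 | 0.898 | 0.950 |
| Ceiling, for any $\nu$ | 1 | 0.912 | 0.887 | 0.886 | 0.914 | 0.953 |

*Table 1: Limiting bounds on the efficiency $\exp(-\mathbb EL(X))$ of PVS.*

The ceiling is not monotone. It equals $1$ at $k=p$, where PVS has no independent points, and it is lowest when there are two to three runs per parameter.

## 4 Consequences for search heuristics based on PVS

We now apply Section 3 to DOGS, and then compare its output with the best design of size $k$.

### 4.1 A lower bound on the running time of DOGS

DOGS (Poinas and Bardenet, 2020, Section 4.2) maintains a current design $X_{\rm best}$. Each iteration adds random candidate points to $X_{\rm best}$ and solves the relaxation on the resulting finite set. It then draws a design by PVS, with that solution as reference measure, and keeps the draw if it is better. Since the search is over designs of size $k$, we read the sampling step as conditioned on that size.

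More generally, call *PVS search* any procedure of the following form. It starts from a design $X_0$ of $k$ i.i.d. points. For $t=1,\dots,T$, it chooses a reference measure $\nu_t$, using the past and any additional randomness, and draws $X_t\sim\mathbb P_k^{\nu_t}$. It returns one of $X_0,\dots,X_T$. No restriction is placed on the cost of computing $\nu_t$.

**Corollary 4.1.** *Let $X_{\rm best}$ be the output of a PVS search with $T$ iterations. If $\Lambda=0$ and $k\ge(1+\alpha)p$, then, with the constants of Proposition 3.4,*

$$\mathbb P\big(L(X_{\rm best})<(1-\alpha)L_{k,p}\big)\le C(T+1)e^{-cp}.$$

*Under the assumptions of Proposition 3.6, for all $s>0$,*

$$\mathbb P\big(pL(X_{\rm best})<(k-p)\psi(d/k)-s\big)\le(T+1)\sqrt k\,e^{1-s}.$$

*Proof.* For $t\ge1$, condition on $\nu_t$ and apply either Proposition 3.4 or Markov's inequality with (3.2). The same bounds hold for $X_0$. Indeed, either its determinant vanishes almost surely, or reweighting its law by the determinant yields a PVS law, under which the determinant is stochastically larger. A union bound concludes. ∎

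Neither better proposals nor expert candidate points can remove this obstruction, and it persists even if an optimal design is among the candidates at every iteration. Likewise, if DOGS is started from a design with loss below $(1-\alpha)L_{k,p}$, it is unlikely to accept a single move for exponentially many iterations. Our constants are not optimized, so these bounds describe the scaling in $p$ rather than the small examples of Poinas and Bardenet.

### 4.2 Comparison with exact optimal designs

Let $\Lambda=0$, and let $X_\star$ be a best design of size $k$. The efficiency of $X$ relative to $X_\star$ is $\exp(L(X_\star)-L(X))$. Our bounds are therefore informative about this quantity when $L(X_\star)$ is small compared with $L_{k,p}$. Here are two such situations.

First, $L(X_\star)=0$ in several classical models. This is the case for trigonometric regression on the circle, for every $k\ge p$, using equispaced points. It is also the case for first-order regression on a cube when a Hadamard matrix of order $k$ exists. In these models, with $k=3p$ and $p$ large, DOGS stays more than $11\%$ below the true optimum for exponentially many iterations, with high probability.

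Second, $L(X_\star)\le\alpha L_{k,p}$ holds for every problem with $\phi(\Omega)$ compact, once $k\ge16p^4/\alpha$. This follows from elementary rounding, as in Pukelsheim (2006, Chapter 12). By Carathéodory's theorem, take $\nu_\star$ with at most $p^2$ atoms, and change basis so that $G_{\nu_\star}=(k/p)I$. The atoms have $|\phi|=1$ by (2.1). Round their weights up or down to a design $X$ of size $k$. Then $D=(p/k)M(X)-I$ has trace zero and Frobenius norm at most $p^3/k\le1/2$. Since $\psi(t)\le t^2$ for $|t|\le1/2$, we get $L(X)\le p^5/k^2$, whereas $L_{k,p}\ge p/(16k)$ by Corollary 3.3.

## 5 Conclusion

We asked how efficient proportional volume sampling can be. Without a prior, the answer is given by the balanced one-way layout, and it agrees with the worst-case guarantee to first order in $p/k$. Because the tail bound is uniform over reference measures, adaptive searches such as DOGS inherit the ceiling.

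The ceiling is caused by the independent points in PVS. Variants built on Bernoulli selection, like that of Dereziński et al. (2020), escape it, since weights in $\{0,1\}$ make them return a prescribed design. They may therefore be better subroutines for a search.

The ceiling is also specific to the criterion. Take $\Omega=\{1,\dots,p\}$, $\phi(1)=e_1/(k-p+1)$ and $\phi(j)=e_j$ for $j\ge2$. The approximate A-optimal design has weights $(k-p+1,1,\dots,1)$, and PVS returns it with probability tending to one as $\mu\to\delta_1$.

Finally, we have not determined the exact ceiling when a prior and a fixed size are imposed together. Propositions 3.5 and 3.6 suggest that a one-way layout is again extremal.

## A Proof of Proposition 3.2

Since $L_{p,p}=0$, we may assume that $n=k-p+1\ge2$. Write $U(X)=\sum_{x\in X}u(x)u(x)^T$. Let $\mathbb E_0$ denote expectation for i.i.d. points with law $\mu$, and let $V$ be the matrix $U$ of $n$ such points. Integrals against $\ell\,d\mu$ or $uu^Td\mu$ are taken over $\{\ell>0\}$.

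We use two standard facts. First, given vectors $u_1,\dots,u_k$ and a set $J$ of $p-1$ indices, define $a_J\in\mathbb R^p$ by $a_J^Ty=\det((u_i)_{i\in J},y)$. For $U=\sum_i u_iu_i^T$, applying the Cauchy–Binet formula to $\det(U+yy^T)-\det U=y^T\operatorname{adj}(U)y$ gives

$$\operatorname{adj}(U)=\sum_{|J|=p-1}a_Ja_J^T. \tag{A.1}$$

For $k$ i.i.d. points, the same formula gives $\mathbb E_0\det U=k!/(k-p)!$ and $\mathbb E_0\,a_Ja_J^T=(p-1)!\,I$.

Second, for a convex function $\Phi$,

$$\operatorname{Tr}\Phi\Big(\int g\,uu^Td\mu\Big)\le\int\Phi(g)\,\ell\,d\mu. \tag{A.2}$$

To see this, take an orthonormal eigenbasis $(y_j)$ of the matrix on the left, apply Jensen's inequality to each probability measure $(y_j^Tu)^2d\mu$, and sum over $j$.

**Step 1: comparison with $n$ independent points.** For $z>0$, the map

$$f_z(A)=A(A+zI)^{-1}=I-z(A+zI)^{-1}$$

is nondecreasing for the Loewner order. Let $U_{J^c}=\sum_{i\notin J}u_iu_i^T$. Since $\operatorname{adj}(U)U=\det(U)I$, identity (A.1) gives

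$$\det(U)\operatorname{Tr}(U+zI)^{-1}=\sum_Ja_J^Tf_z(U)a_J\ \ge\ \sum_Ja_J^Tf_z(U_{J^c})a_J. \tag{A.3}$$

Under $\mathbb E_0$, the matrix $U_{J^c}$ is independent of $a_J$ and distributed as $V$. We take expectations and divide by $\mathbb E_0\det U$. Since $\binom k{p-1}(p-1)!\,(k-p)!/k!=1/n$, we obtain, for $X\sim\mathbb P_k^\nu$,

$$\mathbb E\operatorname{Tr}(U(X)+zI)^{-1}\ge\frac1n\mathbb E_0\operatorname{Tr}f_z(V). \tag{A.4}$$

Taking the trace in (A.1) similarly gives the known bound

$$\mathbb E\operatorname{Tr}U(X)^{-1}\le p/n. \tag{A.5}$$

As $u$ is bounded, the logarithms of the eigenvalues of $U(X)$ are therefore integrable. We now use $\log t=\int_0^\infty\big(\frac1{1+z}-\frac1{t+z}\big)dz$, whose integrand has constant sign for each $t$. By Fubini's theorem, (A.4) and $\mathbb E_0\operatorname{Tr}V=np$,

$$\mathbb E\log\det U(X)\le\frac1n\int_0^\infty\mathbb E_0\operatorname{Tr}\Big(\frac V{1+z}-f_z(V)\Big)dz=\frac1n\mathbb E_0\operatorname{Tr}(V\log V). \tag{A.6}$$

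**Step 2: reduction to the leverage.** Lemma 3.4 of Tropp (2012), a consequence of Lieb's concavity theorem, states that independent bounded random symmetric matrices $A_i$ satisfy

$$\mathbb E\operatorname{Tr}\exp\sum_iA_i\le\operatorname{Tr}\exp\sum_i\log\mathbb Ee^{A_i}. \tag{A.7}$$

For $\theta>0$, we have $e^{-\theta uu^T}=I-g_\theta uu^T$, where $g_\theta=(1-e^{-\theta\ell})/\ell$. In particular, $\int g_\theta uu^Td\mu\prec I$. Applying (A.7), and then (A.2) with $\Phi(t)=(1-t)_+^n$, yields

$$\mathbb E_0\operatorname{Tr}e^{-\theta V}\le\operatorname{Tr}\Big(I-\int g_\theta uu^Td\mu\Big)^n\le\int(1-g_\theta)_+^n\,\ell\,d\mu. \tag{A.8}$$

Next, for $t\ge0$,

$$t\log t=\int_0^\infty\big(e^{-\theta t}-1+t(1-e^{-\theta})\big)\frac{d\theta}{\theta^2}. \tag{A.9}$$

Indeed, both sides vanish at $0$ and $1$ and have second derivative $1/t$. The integrand again has constant sign for each $t$. By (A.8) and (A.9), $\mathbb E_0\operatorname{Tr}(V\log V)$ is at most the integral against $\theta^{-2}d\theta\,d\mu$ of

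$$\ell\big[(1-g_\theta)_+^n-1+ng_\theta\big]+n\big[e^{-\theta\ell}-1+\ell(1-e^{-\theta})\big].$$

The second term integrates in $\theta$ to $n\ell\log\ell$. The first is nonnegative. After rescaling $\theta$ by $\ell$, it integrates to $n\ell F(1/\ell)$, where, with $\beta_\theta=1-e^{-\theta}$,

$$\begin{aligned}F(w)&=\frac1{nw}\int_0^\infty\big[(1-w\beta_\theta)_+^n-1+nw\beta_\theta\big]\frac{d\theta}{\theta^2}\\&=\int_0^\infty\!\!\int_0^1\beta_\theta\big[1-(1-sw\beta_\theta)_+^{n-1}\big]\,ds\,\frac{d\theta}{\theta^2}.\end{aligned}$$

Since $n\ge2$, the last expression shows that $F$ is finite, nondecreasing and concave on $(0,\infty)$. Jensen's inequality for the probability measure $\ell\mu/p$ gives

$$\int\ell F(1/\ell)\,d\mu\le pF\big(\mu(\ell>0)/p\big)\le pF(1/p). \tag{A.10}$$

Together with (A.6), this proves

$$\mathbb E\log\det U(X)\le\int\ell\log\ell\,d\mu+pF(1/p). \tag{A.11}$$

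To identify $F$, let $w\le1$ and $N\sim\mathrm{Bin}(n,w)$. Then $(1-w\beta_\theta)^n=\mathbb Ee^{-\theta N}$. By (A.9) and size-biasing,

$$F(w)=\frac{\mathbb E[N\log N]}{nw}=\mathbb E\log\big(1+\mathrm{Bin}(k-p,w)\big). \tag{A.12}$$

In particular, $F(1/p)=\log(k/p)-L_{k,p}$.

**Step 3: comparison with the relaxation.** The measure $(k/p)\ell\mu$ has mass $k$, so its Gram matrix has determinant at most $\Delta$. Moreover, (A.2) with $\Phi=-\log$ gives $\log\det\int\ell\,uu^Td\mu\ge\int\ell\log\ell\,d\mu$. This is an instance of the Ball–Barthe inequality; see Lutwak et al. (2004). Hence

$$\log\Delta\ge p\log(k/p)+\log\det G_\mu+\int\ell\log\ell\,d\mu. \tag{A.13}$$

Since $\det M(X)=\det G_\mu\det U(X)$, inequalities (A.11) and (A.13) give

$$p\,\mathbb EL(X)\ge p\log(k/p)-pF(1/p)=pL_{k,p}.$$

**Step 4: the case of equality.** Sufficiency is (3.1). Conversely, assume that $k\ge p+2$ and that equality holds. By (A.12), $F$ is strictly increasing and strictly concave on $(0,1)$. Its first two derivatives there are positive multiples of averages of the first two differences of $j\mapsto\log(1+j)$. Equality in (A.10) thus forces $\ell=p$ almost everywhere. Equality in (A.13) then says that $k\mu$ is optimal.

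Equality in (A.6) implies that, for some $z>0$, each term of (A.3) is almost surely an equality. Fix $J$, write $a=a_J$ and $R=(U_{J^c}+zI)^{-1}$, and let $W$ have columns $(u_i)_{i\in J}$. By the Woodbury identity,

$$a^TRW(I+W^TRW)^{-1}W^TRa=0,$$

so that $W^TRa=0$. If $a\ne0$, the kernel of $W^T$ is $\mathbb Ra$, and $a$ is an eigenvector of $U_{J^c}$.

Now $a$ is independent of $U_{J^c}$, and $\mathbb E_0aa^T$ is invertible. By Fubini's theorem, there is a deterministic basis $a_1,\dots,a_p$ whose elements are almost surely eigenvectors of $V$. Let $\Pi_j$ be the orthogonal projection onto $a_j^\perp$. The $n$ i.i.d. vectors $(u_i^Ta_j)\Pi_ju_i$ sum to $\Pi_jVa_j=0$, so each vanishes almost surely. Thus $u$ is almost everywhere either parallel or orthogonal to each $a_j$. As $|u|^2=p$, it is one of the vectors $\pm\sqrt p\,a_j/|a_j|$, and $\mu$ is minimally supported. ∎

## B Proof of Corollary 3.3

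Let $\xi=\frac pk(1+B)-1$. Then

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{p-1}k\Big(1-\frac pk\Big),\qquad\mathbb E\xi^3=\frac{p-2}k\,\mathbb E\xi^2.$$

The first inequality follows from $\log(1+t)\le t-t^2/2+t^3/3$, valid for $t>-1$. The second is (2.4) applied to example (3.1). The third is the case $j=p$ of

$$\log\frac{k^j(k-j)!}{k!}=\sum_{i=0}^{j-1}\log\frac k{k-i}\le\frac{j(j-1)}{2(k-p+1)},\qquad0\le j\le p. \tag{B.1}$$

∎

## C Proof of Proposition 3.4

We may assume that $\Omega$ is finite. Indeed, choose measurable maps $\tau_j:\Omega\to\Omega$ with finite range such that $\phi\circ\tau_j\to\phi$ uniformly. The event in the statement is defined by a strict inequality. By Fatou's lemma, its probability for $\mu$ is at most the lower limit of its probabilities for the measures $\mu\circ\tau_j^{-1}$. Shrinking $\Omega$ to the support of the reference measure can then only decrease $L$.

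We use two concentration inequalities.

- If a function of $m$ independent variables changes by at most $\omega$ when one variable is replaced, each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(m\omega^2))$ (McDiarmid, 1989).
- Let $S$ be a DPP with exactly $p$ points on a finite set. If a set function $f$ changes by at most $\omega$ when a point is added or removed, then $\mathbb P(f(S)-\mathbb Ef(S)\ge t)\le\exp(-t^2/(8p\omega^2))$ (Pemantle and Peres, 2014, Theorem 3.1).

Set $\varepsilon=\alpha/10$, $K=52/\varepsilon^3$ and $m=k-p$. Write $X=S\cup Y$ as in Section 2.2.

### C.1 The case $k\le Kp$

**Truncating the leverage.** Let $\delta\in(0,1)$, to be chosen later, and define

$$h=\ell/p,\qquad\kappa=1+\delta h,\qquad\hat u=u/\sqrt\kappa,\qquad w=\kappa/h.$$

The function $w$ is only needed on $\{h>0\}$, which we take as the ground set of $S$. Let $\hat U(X)=\sum_{x\in X}\hat u(x)\hat u(x)^T$. As $\kappa\ge1$, the Cauchy–Binet formula gives $\det U(X)\le\det\hat U(X)\prod_{x\in X}\kappa(x)$. Therefore

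$$p\log k-pL(X)\le R_1+R_2+R_3+f(S,Y), \tag{C.1}$$

where

$$R_1=\log\frac{k^p\det G_\mu}\Delta+\sum_S\log h,\qquad R_2=\sum_Y\log\kappa,\qquad R_3=\sum_S\log(1+\delta w),$$

$$f(S,Y)=\log\det\big(\hat U(S\cup Y)+\delta pI\big)+\sum_S\log\frac w{1+\delta w}.$$

By (2.3), $\mathbb Ee^{R_1}=\det G_{kh\mu}/\Delta\le1$. By independence, $\mathbb Ee^{R_2}=(1+\delta)^m\le e^{K\delta p}$. By (2.3) and the arithmetic-geometric mean inequality,

$$\mathbb Ee^{R_3}\le\Big(\int(1+\delta w)h\,d\mu\Big)^p\le e^{2\delta p}.$$

We have $|\hat u|^2\le p/\delta$ and $\delta/2\le w/(1+\delta w)\le1/\delta$. So adding or removing a point of $S$, or replacing a point of $Y$, changes $f$ by at most

$$\omega=\log(1+\delta^{-2})+\log(2/\delta).$$

**The mean of $f$.** Consider the probability measure $\mu'=\kappa\mu/(1+\delta)$ and the features $u'=\sqrt{1+\delta}\,\hat u$. Since $u'u'^Td\mu'=uu^Td\mu$, these features are normalized for $\mu'$ and define the same DPP $S$. Their leverage is $(1+\delta)p/w$.

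Let $Y'$ consist of $m$ independent draws from $\mu'$, independent of $S$. Then $S\cup Y'$ is a PVS draw for the pair $(u',\mu')$. Applied to this pair, (A.11) and (2.3) give

$$\mathbb E\Big[\log\det\hat U(S\cup Y')+\sum_S\log w\Big]\le p\log p+pF(1/p)=p\log k-pL_{k,p}.$$

By (A.5), adding $\delta pI$ increases the expected log-determinant by at most

$$\delta p\,\mathbb E\operatorname{Tr}\hat U(S\cup Y')^{-1}\le\frac{\delta(1+\delta)p^2}{k-p+1}\le\frac{2\delta p}\alpha.$$

Since $\mu'\ge\mu/(1+\delta)$, we can couple $Y$ and $Y'$ so that corresponding points differ with probability at most $\delta$. Altogether,

$$\mathbb Ef(S,Y)\le p\log k-pL_{k,p}+\delta p\,(2/\alpha+K\omega). \tag{C.2}$$

**Conclusion.** Let $\eta=\alpha^3/(96K)$. Corollary 3.3 gives $L_{k,p}\ge\alpha^2/(16K)$, so $\alpha L_{k,p}\ge6\eta$. As $\delta\omega\to0$ when $\delta\to0$, we can fix $\delta$, depending only on $\alpha$, such that

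$$\delta(K+2+2/\alpha+K\omega)\le\eta.$$

By Markov's inequality, each $R_i$ exceeds $\log\mathbb Ee^{R_i}+\eta p$ with probability at most $e^{-\eta p}$. We apply McDiarmid's inequality to $f-\mathbb E[f\mid S]$, and that of Pemantle and Peres to $\mathbb E[f\mid S]-\mathbb Ef$. This gives

$$\mathbb P(f>\mathbb Ef+2\eta p)\le e^{-2\eta^2p/(K\omega^2)}+e^{-\eta^2p/(8\omega^2)}.$$

Outside these events, (C.1) and (C.2) yield $L(X)\ge L_{k,p}-6\eta\ge(1-\alpha)L_{k,p}$.

### C.2 The case $k>Kp$

By enlarging $C$, we may assume $p\ge4/\varepsilon$. We condition on $S$ throughout. Let $\rho=p/k$ and $b=(52\rho/\varepsilon)^{1/2}$, so that $\rho\le\varepsilon$ and $b\le\varepsilon$.

**A Lipschitz lower bound on the loss.** Change basis so that $G_{\nu_\star}=I/\rho$. Then $|\phi|\le1$ by (2.1), and we can choose unit vectors $v(x)$ with $\phi\phi^T\preceq vv^T$. The matrix $D=\rho\sum_Xvv^T-I$ has trace zero, so

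$$pL(X)\ge-\log\det(I+D)=\operatorname{Tr}\psi(D).$$

Let $\chi_b(t)=\max_{|s|\le b}(st-s^2/2)$ be the Huber function. Comparing derivatives shows that $\psi\ge\chi_b/(1+b)$ on $(-1,\infty)$. Hence

$$pL(X)\ge\frac Z{1+b},\qquad Z=\operatorname{Tr}\chi_b(D)=\max_{\|H\|\le b}\operatorname{Tr}\Big(HD-\frac{H^2}2\Big), \tag{C.3}$$

where $H$ is symmetric and $\|\cdot\|$ is the operator norm. Replacing a point of $Y$ changes $Z$ by at most $2b\rho$.

**The mean of $Z$.** We claim that

$$\mathbb EZ\ge(1-5\varepsilon)\,p\rho/2. \tag{C.4}$$

Let $\Sigma=\int vv^Td\mu$, which has trace one. Let $Q$ be its spectral projection onto eigenvalues larger than $4/p$, and let $\tau=\operatorname{Tr}Q\Sigma$. The rank of $Q$ is at most $p\tau/4$.

Suppose first that $\tau\ge\varepsilon$. Since $\mathbb ED\succeq\frac p2\Sigma-I$, the choice $H=bQ$ in (C.3) gives $\mathbb EZ\ge bp\tau/8$. As $b\tau\ge b^2\ge4\rho$, this proves (C.4).

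Suppose now that $\tau<\varepsilon$. Set $P=I-Q$ and $\Sigma_0=P\Sigma P$. Then

$$W=P(D-\mathbb ED)P=\rho\sum_{i=1}^m\xi_i,$$

where the $\xi_i$ are independent copies of $\xi=Pvv^TP-\Sigma_0$. We have $\|\xi\|\le1$, $\mathbb E\xi^2\preceq\Sigma_0$ and $\operatorname{Tr}\Sigma_0^2\le4/p\le\varepsilon$. Moreover,

$$\mathbb E\operatorname{Tr}\xi^2=\mathbb E|Pv|^4-\operatorname{Tr}\Sigma_0^2\ge(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon.$$

Expanding the powers of $W$ and using $\operatorname{Tr}(\xi_1\xi_2\xi_1\xi_2)\le\operatorname{Tr}(\xi_1^2\xi_2^2)$, we get

$$\mathbb E\operatorname{Tr}W^2\ge(1-4\varepsilon)p\rho,\qquad\mathbb E\operatorname{Tr}W^4\le\rho^4\Big(m+\frac{12m^2}p\Big)\le13p\rho^2.$$

Let $H_0$ be obtained from $W$ by clipping its eigenvalues to $[-b/2,b/2]$, and take $H=H_0-\mathbb EH_0$ in (C.3). This matrix is centered, has norm at most $b$, and satisfies $H=PHP$. Thus $\mathbb E\operatorname{Tr}HD=\mathbb E\operatorname{Tr}H_0W$ and $\mathbb E\operatorname{Tr}H^2\le\mathbb E\operatorname{Tr}H_0^2$. Since $\chi_{b/2}(t)\ge t^2/2-2t^4/b^2$,

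$$\mathbb EZ\ge\mathbb E\operatorname{Tr}\chi_{b/2}(W)\ge(1-4\varepsilon)\frac{p\rho}2-\frac{26p\rho^2}{b^2}=(1-5\varepsilon)\frac{p\rho}2.$$

This proves (C.4).

**Conclusion.** By McDiarmid's inequality, $Z\ge\mathbb EZ-\varepsilon p\rho$ except with probability $e^{-\varepsilon^3p/104}$. Corollary 3.3 gives $\rho/2\ge(1-\varepsilon)L_{k,p}$. Outside the exceptional event, we conclude that

$$L(X)\ge\frac{1-7\varepsilon}{1+\varepsilon}\cdot\frac\rho2\ge(1-9\varepsilon)L_{k,p}\ge(1-\alpha)L_{k,p}.$$

∎

## D Proof of Proposition 3.5

Change basis so that $G_\nu+\Lambda=I$. Then $G_\nu$ and $\Lambda$ commute, with eigenvalues $\lambda_j$ and $1-\lambda_j$. Let $Y$ be a Poisson process with intensity $\nu$, and let $A=\Lambda+M(Y)$. The density of $\mathbb P^\nu$ is $\det A$.

Write $\Lambda$ as a sum of rank-one matrices and apply (A.1). This gives $\operatorname{adj}A=\sum_{J\subset Y}Q(J)$, where $Q(J)\succeq0$ depends only on the points in $J$ and vanishes for $|J|\ge p$. Applying (2.2) with $\Lambda$ and with $\Lambda+yy^T$ shows that $\mathbb E\operatorname{adj}A=I$. As in (A.3),

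$$\det(A)\operatorname{Tr}(A+zI)^{-1}\ge\sum_{J\subset Y}\operatorname{Tr}\big[Q(J)\,f_z(\Lambda+M(Y\setminus J))\big].$$

By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), the right-hand side has expectation

$$\operatorname{Tr}\big(\mathbb E[\operatorname{adj}A]\;\mathbb E[f_z(A)]\big)=\mathbb E\operatorname{Tr}f_z(A).$$

Since $\mathbb E\operatorname{Tr}A=p$, integrating in $z$ as in (A.6) gives

$$\mathbb E\log\det(M(X)+\Lambda)\le\mathbb E\operatorname{Tr}(A\log A).$$

The process $Y$ is the limit in total variation, as $N\to\infty$, of $N$ independent draws from $\mu$, each kept with probability $\nu(\Omega)/N$. Write $\ell=|\phi|^2\le r$. Passing to the limit in (A.7), we obtain

$$\begin{aligned}\mathbb E\operatorname{Tr}e^{-\theta A}&\le\operatorname{Tr}\exp\Big(-\theta\Lambda-\int\frac{1-e^{-\theta\ell}}\ell\,\phi\phi^Td\nu\Big)\\&\le\operatorname{Tr}\exp\Big(-\theta\Lambda-\frac{1-e^{-\theta r}}rG_\nu\Big)=\sum_{j=1}^p\mathbb Ee^{-\theta Z_j}.\end{aligned}$$

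The second inequality holds because $(1-e^{-\theta\ell})/\ell$ decreases in $\ell$ and $\operatorname{Tr}\exp$ is monotone. Since $\sum_j\mathbb EZ_j=p$, identity (A.9) gives $\mathbb E\operatorname{Tr}(A\log A)\le\sum_j\mathbb E[Z_j\log Z_j]$.

In the stated one-way layout, $A$ is diagonal with independent entries $Z_j$ of mean one. Then $\mathbb E[\det A\,\log\det A]=\sum_j\mathbb E[Z_j\log Z_j]$, which is the claimed equality. ∎

## E Proof of Proposition 3.6

Let $m=k-p$ and $r=d/k$. By the Cauchy–Binet formula, there are nonnegative symmetric functions $g_j$ such that

$$\det(M(X)+\Lambda)=\sum_{J\subset X,\ |J|\le p}g_{|J|}(J). \tag{E.1}$$

Hence $\mathbb P_k^\nu$ is a mixture of laws under which $m$ of the points are i.i.d. from $\mu$ and independent of the other $p$. To prove (3.2), we may therefore fix an arbitrary multiset $S$ of $p$ points and let $X=S\cup Y$, where $Y$ consists of $m$ independent draws from $\mu$.

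Apply (2.2) with intensity $t\mu$, and keep only the event that the Poisson process has $m$ points. This gives

$$\frac{e^{-t}t^m}{m!}\,\mathbb E\det(M(X)+\Lambda)\le\det(M(S)+tG_\mu+\Lambda).$$

We bound $\log\det$ by its tangent at $G_{\nu_\star}+\Lambda$ and use (2.1). The right-hand side is then at most $\Delta e^{r(p+t-k)}=\Delta e^{r(t-m)}$. With $t=m/(1+r)$, we get

$$\mathbb Ee^{-pL(X)}\le\frac{m!\,e^m}{m^m}\,e^{-m\psi(r)}\le e\sqrt m\,e^{-m\psi(r)},$$

which proves (3.2).

Now let $\nu=\nu_\star$. Let $N$ be a sum of independent Bernoulli variables whose means $\lambda_j$ are the eigenvalues of $G_\nu(G_\nu+\Lambda)^{-1}$. Then

$$\det(\Lambda+tG_\nu)=\Delta\prod_j(1-\lambda_j+t\lambda_j)=\Delta\,\mathbb Et^N.$$

By (2.2) and (E.1), the coefficient of $t^j$ in this polynomial is also $\frac{k^j}{j!}\int g_j\,d\mu^{\otimes j}$. Taking the expectation of (E.1) for $k$ i.i.d. points thus gives

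$$\mathbb E_0\det(M+\Lambda)=\Delta\;\mathbb E\Big[\frac{k!}{(k-N)!\,k^N}\Big].$$

The relative entropy of $\mathbb P_k^\nu$ with respect to $\mu^{\otimes k}$ is nonnegative, so $\mathbb E\log\det(M(X)+\Lambda)\ge\log\mathbb E_0\det(M+\Lambda)$. By Jensen's inequality and (B.1),

$$p\,\mathbb EL(X)\le\frac{\mathbb E[N(N-1)]}{2(k-p+1)}\le\frac{d^2}{2(k-p+1)},$$

which is (3.3). ∎
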